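# Limiting Lagrangeans for Non-Closed Convex Programs, in $R^n$ and on Infinite Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Every consistent convex program in $R^n$, with any number of constraints and with no closedness assumption or constraint qualification, satisfies

$$\lim_{\theta\to0^+}\ \sup_{\Lambda}\ \inf_{x\in K}\Big\{f_0(x)+\theta\Big(1+|x|^2+\sum_{i=1}^r\frac1{|a_i(x)|}\Big)+\sum_{h\in H}\lambda_hf_h(x)\Big\}=v(P)$$

for suitable affine functions $a_1,\dots,a_r$, where $r\le n$ and $1/0$ is read as $0$.

We then treat consistent programs on a countable, locally finite graph, with variables on the edges, constraints at the vertices, and an objective in finitely many variables. One fixed countable iterate of the formula is exact for all such programs if and only if the graph contains no immersed infinite binary tree. If it contains one, then a family of linear programs, with countably many inequalities per vertex, has no exact dual with a Borel objective on a Polish space.

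An example shows that $r=n$ can be necessary.

**Key Words:** (1) Convex programming (2) Limiting Lagrangean (3) Duality gap (4) Infinite graphs

---

Let $f:R^n\to R\cup\{+\infty\}$ be convex, with nonempty domain $D$. Its closure $\operatorname{cl}(f)$ is the supremum of its affine minorants. The closure agrees with $f$ on $\operatorname{relint}(D)$ and is $+\infty$ outside $\operatorname{cl}(D)$.

We need two facts on nonempty convex sets $A,A'$ [17, §6]. By the Accessibility Lemma, a segment from $\operatorname{relint}(A)$ to $\operatorname{cl}(A)$ lies in $\operatorname{relint}(A)$, except perhaps for its last point. Also,

$$\text{(1)}\qquad A\subseteq\operatorname{cl}(A')\ \text{ and }\ A'\subseteq\operatorname{aff}(A)\quad\text{imply}\quad\operatorname{relint}(A)\subseteq A'.$$

The programs to be studied have the form

$$\text{(P)}\qquad\inf f_0(x)\quad\text{subject to } f_h(x)\le0\ (h\in H),\quad x\in K.$$

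Here $K$ is convex, $f_0:K\to R$ is convex, and $H$ is any index set. Each $f_h$ is convex, with values in $R\cup\{+\infty\}$ and domain $D_h$. The feasible set is $F$ and the value is $v(P)$. **Every program below is consistent**, that is, $F\ne\emptyset$.

Write $\Lambda$ for the set of nonnegative, finitely supported vectors $(\lambda_h)$. Terms with $\lambda_h=0$ are omitted from sums. The limiting Lagrangean equation is

$$\text{(2)}\qquad\lim_{\theta\to0^+}\ \sup_\Lambda\ \inf_{x\in K}\Big\{f_0(x)+\theta W(x)+\sum_h\lambda_hf_h(x)\Big\}=v(P).$$

Duffin [7] and Jeroslow [11] obtained (2), with $W$ affine, for programs whose value is unchanged when $K$ and all the functions are replaced by their closures. Blair, Borwein and Jeroslow [1] proved that the value is unchanged if some feasible point lies in the relative interiors of $K$ and of the domains of all non-closed functions. They also gave a planar program whose value does change.

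The later limiting and sequential theories known to us keep a closedness hypothesis or a qualification [2, 8, 12]. Recent work comparing a program with its biconjugate uses Slater conditions [5]. Facial reduction [3] avoids qualifications by passing to a program on a smaller face. For sparse programs in infinitely many variables, duality is usually obtained from a transversality condition [18].

This paper asks how far duality extends when all these hypotheses are dropped. Theorem 1 shows that in $R^n$ equation (2) always holds, once $W$ may contain a quadratic term and at most $n$ reciprocals of affine functions. Theorem 2 settles the question for programs on countable, locally finite graphs. There the only obstruction is the infinite binary tree, and if Borel duals of any form are exact throughout a graph, then so is an iterate of (2).

The first proof combines the segment argument of [1] with the dimension reduction idea of [3].

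**THEOREM 1:** For every consistent program (P) in $R^n$ there are affine functions $a_1,\dots,a_r$, with $r\le n$, such that the real-valued function

$$\text{(3)}\qquad W(x)=1+|x|^2+\sum_{i=1}^r\frac1{|a_i(x)|}\qquad(1/0:=0)$$

has the following property. For every real $\gamma\le v(P)$ and every $\theta>0$, some $\lambda\in\Lambda$ satisfies

$$\text{(4)}\qquad f_0+\theta W+\sum_h\lambda_hf_h\ge\gamma$$

on $K$. Consequently (2) holds with this $W$.

**PROOF:** Since $W$ is finite at each feasible point, the left side of (2) is at most $v(P)$. So only (4) needs proof. Put $q=1+|x|^2$ and $D_0=K$, and let $f_0=+\infty$ off $K$.

We first record the closed case. Let $g$ and the $g_h$ be closed proper convex functions, with $g\ge\gamma$ wherever all $g_h\le0$. Then

$$\text{(5)}\qquad\text{for each }\theta>0,\text{ some }\lambda\in\Lambda\text{ has }\ g+\theta q+\sum_h\lambda_hg_h\ge\gamma\ \text{ on }R^n.$$

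Indeed, by [17, Theorem 21.3], an inconsistent system of closed proper convex inequalities with no common recession direction has a finite nonnegative combination bounded below by a positive constant. Apply this to the $g_h$ and the coercive function $g+\theta q-\gamma$. If the latter has a positive multiplier, divide by it. Otherwise scale the combination up, using the fact that $g+\theta q$ is bounded below.

Now let $M\supseteq F$ be an affine set. We prove by induction on $\dim M$ that the required inequalities (4) can be achieved on $M$ with $r\le\dim M$. For $h\in H\cup\{0\}$, let $g_h$ be the closure of the function equal to $f_h$ on $M$ and $+\infty$ elsewhere. Put

$$F_M=\{x\in\operatorname{cl}(K\cap M): g_h(x)\le0\text{ for }h\in H\}.$$

Then $F\subseteq F_M\subseteq\operatorname{cl}(D_h\cap M)$ for every $h$. Choose $x'\in\operatorname{relint}(F_M)$.

*Case 1: $x'\in\operatorname{relint}(D_h\cap M)$ for all $h\in H\cup\{0\}$.* This includes the case $\dim M=0$. Let $x\in F_M$. On the segment $[x',x)$ every $g_h$ equals $f_h$, so the segment is feasible for (P). By convexity, $g_0(x)\ge v(P)$. Since $f_h\ge g_h$ on $M$, (5) gives (4) on $M$ with $r=0$.

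*Case 2: $x'\notin\operatorname{relint}(D_k\cap M)$ for some $k\in H\cup\{0\}$.* A supporting hyperplane gives an affine $a$ with $a(x')=0$ that is nonnegative, and not identically zero, on $D_k\cap M$. As $x'\in\operatorname{relint}(F_M)$, the function $a$ vanishes on $F_M$. Hence $M'=M\cap\{a=0\}$ contains $F$ and has smaller dimension than $M$. Let $W'$ be the function that induction provides for $M'$, and put $W=W'+1/|a|$.

Given $\gamma$ and $\theta$, take the multipliers for $M'$, $\gamma$ and $\theta/4$. If $k\neq0$, increase the $k$-th multiplier by an $\varepsilon>0$ so small that $\varepsilon f_k\ge-\theta q/4$. The resulting function $L'=f_0+\sum\lambda'_hf_h$ is $+\infty$ off $K\cap D_k$, and

$$L'+\tfrac\theta2W'\ge\gamma\quad\text{on }M'.$$

Since $L'$ has an affine minorant, there is $N>0$ with

$$L'+\tfrac\theta2q\ge\gamma-N\quad\text{on }R^n.$$

Apply (5) to the function equal to $-(N^2/\theta)a$ on $\operatorname{cl}(K\cap M)$ and $+\infty$ elsewhere. We obtain $\mu\in\Lambda$ with

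$$\sum_h\mu_hf_h+\tfrac\theta2q\ge(N^2/\theta)\,a\quad\text{on }K\cap M.$$

Put $\lambda=\lambda'+\mu$. We need only check (4) on $K\cap D_k\cap M$, where $a\ge0$. If $a=0$, add the first and third inequalities. If $a>0$, the second and third bound the left side of (4) below by

$$\gamma-N+(N^2/\theta)a+\theta/a\ \ge\ \gamma+N.$$

This completes the induction, and $M=R^n$ gives the theorem. Q.E.D.

We turn to infinitely many variables. By a *graph* $\Gamma=(V,E)$ we mean a countable graph in which each vertex meets finitely many edges. Loops and parallel edges are allowed. A function or set in $R^E$ is *local* if it depends on finitely many coordinates.

A *program on $\Gamma$* is a program (P) in $R^E$ with two properties:

- Each $h\in H$ is assigned to a vertex, and $f_h$ depends only on the edges at that vertex.
- $K$ and $f_0$ depend only on a finite set $B_0$ of edges.

A vertex may carry infinitely many constraints. One vertex with $n$ loops gives the setting of [1]. Staircase programs, scenario trees and infinite networks give other graphs. Objectives that are infinite sums are discussed in Remark 2.

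Let $\mathcal W$ consist of all finite sums of terms $1$, $x_e^2$ and $1/|a(x)|$, where $a$ is local and affine and $1/0=0$. For local $g:K\to R$ and countable ordinals $\alpha\ge1$, define

$$\text{(6)}\qquad\begin{aligned}\Phi_0(g)&=\sup_\Lambda\ \inf_{x\in K}\Big\{g(x)+\sum_h\lambda_hf_h(x)\Big\},\\ \Phi_\alpha(g)&=\sup_{W\in\mathcal W}\ \lim_{\theta\to0^+}\ \sup_{\beta<\alpha}\Phi_\beta(g+\theta W).\end{aligned}$$

Thus $\Phi_0(f_0)$ is the ordinary Lagrangean bound, and $\Phi_1(f_0)$ is the best bound of type (2) with $W\in\mathcal W$. Every minimization in (6) is finite-dimensional.

By induction, $\Phi_\alpha(g)$ is nondecreasing in $g$, so the limits exist. It is also nondecreasing in $\alpha$, superadditive and positively homogeneous in $g$, and it commutes with adding constants. Finally, weak duality holds: $\Phi_\alpha(g)\le g(x)$ for $x\in F$.

To compare (6) with other duals, consider programs $(P_\tau)$ on $\Gamma$, indexed by a Polish (complete separable metric) space $T$. They form a *Borel family* if they share $B_0$, a countable $H$ and its assignment to vertices, and all $f_h(\tau,x)$ are jointly Borel. This includes $f_0$, extended by $+\infty$ off $K_\tau$. An *exact dual* of the family is a Polish space $Y$ with a Borel function $\psi:T\times Y\to[-\infty,\infty]$ such that

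$$v(P_\tau)=\sup_{y\in Y}\psi(\tau,y)\quad\text{for all }\tau.$$

No convexity, computability or attainment is required. A dual variable may be any sequence of real numbers, and its value may be any Borel function of that sequence and the data. Duals over arbitrary nets are outside this definition.

We say that $\Gamma$ *contains an immersed infinite binary tree* if there are distinct vertices $p_s$, indexed by all finite binary words $s$, and pairwise edge-disjoint paths joining each $p_s$ to $p_{s0}$ and to $p_{s1}$.

**THEOREM 2:** For a countable, locally finite graph $\Gamma$, the following are equivalent.

(a) $\Gamma$ contains no immersed infinite binary tree.

(b) There is a countable ordinal $\alpha$, depending only on $\Gamma$, such that $\Phi_\alpha(f_0)=v(P)$ for every consistent convex program on $\Gamma$.

(c) Every Borel family of consistent convex programs on $\Gamma$ has an exact dual.

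(d) Every Borel family of consistent linear programs on $\Gamma$ in which only the right-hand sides vary has an exact dual. (Countably many inequalities per vertex are allowed.)

Several ingredients have precedents. Iterating the passage from $g+\theta W$ to $g$ is the sequential closure studied in [4]. Well-founded trees produce long iterations of weak\* closure in [10, 16], and transfinite iteration occurs in dynamic programming [15]. Lemma 2 below is an edge version of structure theorems in the line of [9, 19], and its proof is in the spirit of [6]. A König lemma for convex graphs with finitely generated branching appears in [20]. Lemma 1 has no such finiteness assumption.

For Lemma 1, let $Z_0,Z_1,\dots$ be nonempty convex sets of dimension at most $d$. Let $G_t\subseteq Z_t\times Z_{t+1}$ be convex and project onto $Z_{t+1}$. A *chain* is a sequence $z_s,z_{s+1},\dots$ whose consecutive pairs lie in the $G_t$. Every point therefore has an ancestor at each earlier time. Let $Z'_t$ be the convex set of points of $Z_t$ that start chains of every finite length.

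**LEMMA 1:** Suppose that $Z'_t\ne\emptyset$ and $\dim Z'_t=\dim Z_t$ for all $t$. Then for some $t$, every point of $\operatorname{relint}(Z'_t)$ starts an infinite chain.

**PROOF:** Put $O_t=\operatorname{relint}(Z'_t)$, which is open in $\operatorname{aff}(Z_t)$.

For a nonempty convex set $Q$, the gauge of $Q-Q$ is a seminorm on its span. Its kernel $L(Q)$ is the largest subspace contained in $Q-Q$, and $Q$ is bounded modulo $L(Q)$. If $Q'$ contains a translate of a positive multiple of $Q$, then $L(Q')\supseteq L(Q)$.

For $s<t<u$ and $x\in Z_s$, let $S(x;t,u)$ be the convex set of time-$t$ terms of chains that run from $x$ to time $u$. Let $x\in O_s$, and let $\tilde x\in Z_s$ have $S(\tilde x;t,u)\ne\emptyset$. We can write $x=(1-\varepsilon)x'+\varepsilon\tilde x$ with $x'\in O_s$ and $0<\varepsilon<1$. Convex combinations of chains are chains, so

$$L(S(x;t,u))\supseteq L(S(\tilde x;t,u)).$$

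In particular, the left side is the same subspace $L(s,t,u)$ for all $x\in O_s$. It is nonincreasing in $u$. It is also nonincreasing in $s$: for $s<s'<t$, take $\tilde x$ to be an ancestor of a point of $O_{s'}$.

By Ramsey's theorem there is an infinite set $I$ of times on whose triples $\dim L(s,t,u)$ is constant. By monotonicity, on these triples $L(s,t,u)=L_t$ depends only on $t$.

Let $s<t$ lie in $I$, and let $x\in O_s$. We claim that a chain leads from $x$ into $Z'_t$.

Choose $u,w\in I$ with $t<u<w$, and points $y^*\in O_t$ and $z^*\in O_u$. Let $O_u$ contain the ball of radius $\rho>0$ about $z^*$ in $\operatorname{aff}(Z_u)$. Let $y^\circ$ be the midpoint of $y^*$ and a time-$t$ ancestor of $z^*$, and let $x^\circ\in Z_s$ be an ancestor of $y^\circ$. Write $x=(1-\varepsilon)x'+\varepsilon x^\circ$ with $x'\in O_s$ and $0<\varepsilon<1$.

For each $k\in I$ with $k\ge w$, take a chain from $x'$ to time $k$, with terms $y_k$ at time $t$ and $z_k$ at time $u$. The $z_k$ lie in $S(x';u,w)$, so they are bounded modulo $L_u$. Hence there is an $m$ such that, for infinitely many $k$,

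$$\frac{2(1-\varepsilon)}{\varepsilon}(z_m-z_k)=\ell_k+e_k,\qquad\ell_k\in L_u,\quad|e_k|<\rho.$$

Since $L_u=L(S(y^*;u,k))$, we have $\ell_k=c'-c$ for some $c,c'\in S(y^*;u,k)$. Therefore

$$\text{(7)}\qquad(1-\varepsilon)z_m+\tfrac\varepsilon2c+\tfrac\varepsilon2z^*=(1-\varepsilon)z_k+\tfrac\varepsilon2c'+\tfrac\varepsilon2(z^*+e_k).$$

The left side of (7) is reached by a chain from $y=(1-\varepsilon)y_m+\varepsilon y^\circ$. The right side is a convex combination of points that start chains to time $k$. As $y$ does not depend on $k$, we get $y\in Z'_t$. A chain leads from $x$ to $y$, so the claim holds.

Finally, write $x$ as a proper convex combination of a point of $O_s$ and an ancestor of $y^*$. Apply the claim to the former point. By the Accessibility Lemma, a chain then leads from $x$ into $O_t$. Repeating this along $I$ gives an infinite chain. Q.E.D.

For $U\subseteq V$, let $\partial U$ be the set of edges with exactly one end in $U$. The *tame* sets form the smallest family of subsets of $V$ that contains the finite sets and is closed under two operations:

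(i) the union of two disjoint sets;

(ii) the union of an increasing sequence $(U_t)$ with $\sup_t|\partial U_t|<\infty$.

In (ii) we have $|\partial\bigcup U_t|\le\liminf|\partial U_t|$, so tame sets have finite boundary. If $U$ is tame and $\partial U'$ is finite, then $U\cap U'$ is tame, by induction on the construction of $U$. It follows that finite unions and intersections of tame sets are tame.

**LEMMA 2:** If $V$ is not tame, then $\Gamma$ contains an immersed infinite binary tree.

**PROOF:** A *position* consists of a set $J\subseteq V$ with tame complement and finitely many tokens on vertices of $J$. Note that $J\neq\emptyset$. For tame $U\subseteq J$, put

$$\sigma(U)=\#\{\text{edges between }U\text{ and }J\setminus U\}-\#\{\text{tokens in }U\}.$$

Call the position *safe* if $\sigma\ge0$. We describe a move that turns a safe position into one with $\sigma(U)\ge1$ for all nonempty tame $U$.

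The function $\sigma$ is submodular, so in a safe position the sets with $\sigma=0$ are closed under finite unions. As $V$ is countable, their union $Z$ is the union of an increasing sequence of them. Each of them has at most $|\partial J|$ more boundary edges than there are tokens. So $Z$ is tame by (ii). Passing to the limit gives $\sigma(Z)\le0$, and hence $\sigma(Z)=0$.

Every subset of $Z$ with finite boundary is tame, and so has $\sigma\ge0$. By the max-flow min-cut theorem, the tokens in $Z$ can be sent along edge-disjoint paths into $J\setminus Z$, each stopping at its first vertex outside $Z$. (The augmenting path proof applies to an infinite graph, because only finitely many paths are sought.) Since $\sigma(Z)=0$, each edge between $Z$ and $J\setminus Z$ is used exactly once.

Move the tokens in this way, and replace $J$ by $J\setminus Z$. Counting edges shows that the new value of $\sigma(U)$ is the old value of $\sigma(U\cup Z)$. For nonempty $U$ this is at least $1$, by the maximality of $Z$. So after a move we may add one token anywhere and remain safe.

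Start with $J=V$ and no tokens, make a move, and add a token. From then on, alternate a move with splitting the oldest token into two new ones at its current vertex. Index the tokens by binary words, and let $p_s$ be the vertex where token $s$ is split. Every edge used in a move meets the deleted set $Z$, so it is never used again. Thus the routes from $p_s$ to $p_{s0}$ and $p_{s1}$ are all edge-disjoint, though some may have length zero.

Tokens leave a vertex only when it is deleted from $J$, and safety bounds their number there by its degree. So each vertex equals $p_s$ for only finitely many $s$. We can therefore choose words $t(s)$ successively, with $t(si)$ extending $t(s)i$, so that the vertices $p_{t(s)}$ are distinct. The concatenated routes between them contain the required paths. Q.E.D.

Given a program on $\Gamma$, let $X(U)\subseteq R^E$ be the solution set of the constraints assigned to vertices in $U$. Call $g$ *$\beta$-certified* if $\Phi_\beta(g)\ge0$. For a finite set of edges $B\supseteq B_0$, put

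$$C_\beta(B)=\{x\in K: a(x)\ge0\text{ for every }\beta\text{-certified affine }a\text{ in the variables }B\}.$$

These sets contain $F$, and they decrease as $\beta$ or $B$ increases. Theorem 1 has the following consequence.

(8) *If $U$ is finite, and a local convex $g:K\to R$ is nonnegative on $C_\beta(B)\cap X(U)$, then $g$ is $(\beta+1)$-certified.*

To see this, apply Theorem 1 to the finite-dimensional program of minimizing $g$ over that set. It gives $W\in\mathcal W$ such that, for each $\theta>0$,

$$g+\theta W-b+\sum_h\lambda_hf_h\ge0\quad\text{on }K$$

for some $\lambda\in\Lambda$ and some nonnegative combination $b$ of $\beta$-certified affine functions. Superadditivity gives $\Phi_\beta(g+\theta W)\ge0$, and (8) follows.

Say that $U\subseteq V$ *has order $\alpha$* if the following holds for every program on $\Gamma$, every countable $\beta$ and every finite $B\supseteq B_0$: each local affine function that is nonnegative on $C_\beta(B)\cap X(U)$ is $(\beta+\alpha)$-certified. A set of order $\alpha$ also has every larger countable order.

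**LEMMA 3:** Every tame set has a countable order.

**PROOF:** Finite sets have order $1$, by (8). We treat the two operations in turn. In each case, let $a$ be local, affine and nonnegative on $C_\beta(B)\cap X(U)$. Enlarging $B$ preserves this, so we assume that $B$ contains the variables of $a$. For the ordinal $\alpha\ge1$ specified in each case, write $\beta_j=\beta+\alpha\cdot j$.

(i) Let $U$ be the disjoint union of $U_1$ and $U_2$, both of order $\alpha$. Enlarge $B$ to contain $\partial U_1$, and let $\pi$ be the projection onto $R^B$. Put $N_i=\pi X(U_i)$. No edge outside $B$ meets both $U_1$ and $U_2$, so $\pi X(U)=N_1\cap N_2$.

Let $C^j=\pi C_{\beta_j}(B)$. Every affine inequality valid on $C^j\cap N_i$ is $\beta_{j+1}$-certified. Hence

$$C^{j+1}\subseteq\operatorname{cl}(C^j\cap N_i),\qquad i=1,2.$$

The sets $C^j$ are nonempty and decreasing, so $\dim C^{j+1}=\dim C^j$ for some finite $j$. By (1), $\operatorname{relint}(C^{j+1})\subseteq C^j\cap N_1\cap N_2$. So $a\ge0$ on this relative interior, and hence on $C^{j+1}$. By (8), applied with the empty set of vertices, $a$ is $(\beta_{j+1}+1)$-certified. Thus $U$ has order $\alpha\cdot\omega$.

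(ii) Let $U$ be the union of an increasing sequence $(U_t)$ of sets of countable order, with $|\partial U_t|\le d$. They have a common countable order $\alpha$. Discarding finitely many terms, assume that each edge of $B$ that meets $U$ meets $U_0$.

Let $\pi_t$ be the projection onto $R^{\partial U_t}$. Let $A^j_t$ be the set in that space defined by all $\beta_j$-certified affine inequalities in its variables. Put

$$Y^j_t=\{x\in C_\beta(B)\cap X(U_t):\pi_sx\in A^j_s\text{ for all }s\le t\},\qquad Z^j_t=\pi_tY^j_t.$$

The convex set $Y^j_t$ contains $C_{\beta_j}(B')\cap X(U_t)$, where $B'=B\cup\partial U_0\cup\dots\cup\partial U_t$. Therefore

$$\text{(9)}\qquad\text{every local affine function nonnegative on }Y^j_t\text{ is }\beta_{j+1}\text{-certified.}$$

For $u\ge t$, it follows that

$$Z^{j+1}_t\subseteq A^{j+1}_t\subseteq\operatorname{cl}(\pi_tY^j_u),\qquad\text{while}\qquad\pi_tY^j_u\subseteq Z^j_t.$$

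For fixed $t$, the sets $Z^j_t$ are nonempty, decrease with $j$, and have dimension at most $d$. So there are a $j\le d$ and an infinite set $I$ of times with $\dim Z^{j+1}_t=\dim Z^j_t$ for $t\in I$. By (1),

$$\text{(10)}\qquad\operatorname{relint}(Z^{j+1}_t)\subseteq\pi_tY^j_u\qquad(t\in I,\ u\ge t).$$

Consider the sets $Z^j_t$ for $t\in I$, with the relation $\{(\pi_sy,\pi_ty):y\in Y^j_t\}$ between consecutive times $s<t$ of $I$. By (10), Lemma 1 applies. It gives $t_0\in I$ such that each point of $\operatorname{relint}(Z^{j+1}_{t_0})$ starts an infinite chain.

Let $y^0\in Y^{j+1}_{t_0}$ project into that relative interior, and let $t_1<t_2<\cdots$ be the later times in $I$. The infinite chain provides $y^i\in Y^j_{t_i}$ with $\pi_{t_i}y^i=\pi_{t_i}y^{i+1}$ for all $i\ge0$.

Call $U_{t_0}$ layer $0$, and $U_{t_i}\setminus U_{t_{i-1}}$ layer $i$. Define $z$ to equal $y^i$ on the edges meeting layer $i$, and $y^0$ on the edges not meeting $U$. This is consistent, since an edge joining layers $i<i'$ lies in $\partial U_{t_l}$ for $i\le l<i'$. Then $z\in X(U)$, and $z$ agrees with $y^0$ on $B$. Hence $z\in C_\beta(B)$, and $a(y^0)=a(z)\ge0$.

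By the Accessibility Lemma, each point of $Y^{j+1}_{t_0}$ is a limit of such points $y^0$ along a segment. So $a\ge0$ on $Y^{j+1}_{t_0}$, and (9) shows that $a$ is $\beta_{j+2}$-certified. Thus $U$ has order $\alpha\cdot(d+2)$. Q.E.D.

**PROOF OF THEOREM 2:**

*(a) implies (b).* By Lemmas 2 and 3, $V$ has a countable order $\alpha$. Taking $\beta=0$, we see that every local affine function nonnegative on $F$ is $\alpha$-certified. With $\pi$ the projection onto $R^{B_0}$, this gives

$$\pi F\subseteq\pi C_\alpha(B_0)\subseteq\operatorname{cl}(\pi F).$$

By (1), $f_0\ge v(P)$ on the relative interior of $\pi C_\alpha(B_0)$. By convexity, the same holds on the whole set. If $v(P)$ is finite, (8) gives $\Phi_{\alpha+1}(f_0)\ge v(P)$. Weak duality gives the reverse inequality, and also settles the case $v(P)=-\infty$.

*(b) implies (c).* A function $\phi$ on a Polish space is *upper semianalytic* if every set $\{\phi>\gamma\}$ is analytic, that is, the projection of a Borel set. This class is closed under countable infima and suprema, Borel substitutions, and suprema over a Polish parameter.

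A family has an exact dual if and only if $v(P_\tau)$ is upper semianalytic. Necessity is immediate. For sufficiency, write $\{v>\gamma\}$, for each rational $\gamma$, as the projection of a Borel set $A_\gamma\subseteq T\times\mathbb N^{\mathbb N}$. Put $\psi(\tau,(\gamma,y))=\gamma$ if $(\tau,y)\in A_\gamma$, and $-\infty$ otherwise.

Let $g$ range over the finite nonnegative combinations of members of $\mathcal W$, parametrized by their finite lists of coefficients. We show that $\Phi_\alpha(f_0+g)$ is upper semianalytic in $(\tau,g)$. The limit in (6) is an infimum over $\theta=1/k$, so by induction it suffices to treat $\alpha=0$.

Fix the support of $\lambda$ and the form of $g$, for which there are countably many choices. Only finitely many coordinates of $x$ now matter. Fix also a sign ($+$, $-$ or $0$) for each affine function occurring in $g$. Consider the set of $(\tau,g,\lambda,x)$ at which these signs occur and $f_0+g+\sum\lambda_hf_h<\gamma$. It is Borel, and its sections in $x$ are convex.

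By the Arsenin–Kunugui theorem [13, 18.18], a Borel set with $\sigma$-compact sections has a Borel projection. Intervals are $\sigma$-compact, and projection preserves convexity, so we may eliminate the coordinates of $x$ one at a time. Hence the infimum over $x$ in (6) is Borel in $(\tau,g,\lambda)$, and its supremum over $\lambda$ is upper semianalytic. Taking $g=0$ and $\alpha$ as in (b) proves (c).

*(c) implies (d).* This is a special case.

*(d) implies (a).* Suppose that $\Gamma$ contains an immersed infinite binary tree. Passing to the subtree below a child of the root, we may assume that every $p_s$, including the root, has an incoming path. Impose equations between consecutive edges of each path. The path into $p_s$ then carries one variable $\xi_s$, which is available at both of its ends.

Call a word *main* if it is a concatenation of blocks $0$ and $10$. A main word has a unique form

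$$s=0^{k_1}10\ 0^{k_2}10\cdots0^{k_j}10\ 0^m,$$

and we call $(k_1,\dots,k_j)$ its *code*.

Let $T$ be the Polish space of trees on $\mathbb N=\{0,1,\dots\}$, that is, of sets of finite sequences closed under initial segments. Put $b_s(\tau)=1$ if the code of $s$ lies in $\tau$, and $b_s(\tau)=0$ otherwise. Let $(P_\tau)$ minimize $-\xi_\emptyset$ subject to the following constraints, for all main words $s$:

$$\text{(11)}\qquad\begin{aligned}&0\le\xi_s\le b_s(\tau),\qquad\xi_s\le\tfrac12\xi_{s0}+\xi_{s1},\\&k\,\xi_{s1}\le k^2\xi_{s10}+\xi_{s11}\qquad(k=1,2,\dots).\end{aligned}$$

The first line is assigned to $p_s$ and the second to $p_{s1}$. The zero vector is feasible, and only right-hand sides depend on $\tau$.

Let $\xi$ be feasible, with $\xi_s>0$ for a main word $s$. Then $\xi_{s0^m10}>0$ for some $m$. Otherwise the second line of (11) gives $\xi_{s0^m1}\le0$ for all $m$, and the first gives $1\ge\xi_{s0^m}\ge2^m\xi_s$ for all $m$, which is impossible. Repeating this step, we find that $\xi_\emptyset>0$ forces $\tau$ to have an infinite branch.

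Conversely, let $(k_1,k_2,\dots)$ be an infinite branch of $\tau$. Put $s_1=\emptyset$ and $s_{j+1}=s_j0^{k_j}10$. Set

$$\xi_{s_j0^m}=2^{m-k_j}\ \ (0\le m\le k_j),\qquad\xi_{s_j0^{k_j}1}=1,\qquad\xi_{s_j0^{k_j}11}=2^{k_{j+1}},$$

and let all other variables be zero. This point satisfies (11), because $k\le k^2/c+c$ for every $c>0$. It has $\xi_\emptyset>0$.

So $v(P_\tau)\ge0$ exactly when $\tau$ has no infinite branch. The trees with an infinite branch form a complete analytic set [13, 27.1], so their complement is not analytic. Hence $v(P_\tau)$ is not upper semianalytic, and the family has no exact dual. Q.E.D.

Since (b) was derived from tameness alone, conditions (a)–(d) are also equivalent to the tameness of $V$.

**REMARK 1:** On any graph, each individual consistent program satisfies $\Phi_\alpha(f_0)=v(P)$ for some countable $\alpha$. What the binary tree destroys is a bound on $\alpha$ that is independent of the program.

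To prove this, exhaust $V$ by increasing finite sets $U_k$, with $U_0=\emptyset$. Let $B_k$ consist of $B_0$ and the edges meeting $U_k$, and let $\pi_k$ project onto $R^{B_k}$. A decreasing transfinite sequence of closed subsets of a Euclidean space is constant from some countable index on. So there is a countable $\beta$ at which none of the sets $\operatorname{cl}\pi_kC_\beta(B_k)$ changes on passing to $\beta+1$.

Put $N_k=\pi_k(C_\beta(B_k)\cap X(U_k))$. By (8), the projection of $N_{k+1}$ is a dense subset of $N_k$. Hence $\operatorname{relint}(N_{k+1})$ projects onto $\operatorname{relint}(N_k)$, and each point of $\operatorname{relint}(N_0)$ extends to a feasible point. Conclude as in the proof that (a) implies (b).

**REMARK 2:** On a connected graph, the positive part of Theorem 2 also covers objectives $\sum_{p\in V}c_p$ that are finite at some feasible point, where $c_p\ge0$ is convex in the edges at $p$.

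Double the edges of a rooted spanning tree, and add a loop at the root. Let $\eta_p$ be the new variable between $p$ and its parent, or on the loop if $p$ is the root. Impose $\eta_p\ge0$ and $\eta_p\ge c_p+\sum\eta_{p'}$, summed over the children $p'$ of $p$. Minimizing $\eta$ at the root gives the original value. Boundaries at most double, so the tame sets are unchanged.

**COROLLARY:** Conditions (a)–(d) hold for a locally finite rooted tree if and only if it has at most countably many rays from the root. They hold for the staircase graph with $d_t\ge1$ edges between vertices $t$ and $t+1$ if and only if $\liminf d_t<\infty$. They fail for the grid $\mathbb Z^2$.

**PROOF:** In a tree, the branches of an immersed binary tree give uncountably many rays with distinct tails. Conversely, suppose there are uncountably many rays. Every vertex that lies on uncountably many of them has two incomparable descendants with the same property, and this yields a subdivided binary tree.

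For the staircase with $\liminf d_t<\infty$, the set $V$ is tame by (ii). If $d_t\to\infty$, or in the grid, every increasing sequence of finite sets with bounded boundaries has a finite union. Then only finite sets are tame. Q.E.D.

Two examples show that the formulas cannot be simplified in general.

First, no single countable $\alpha$ serves for all graphs satisfying (a). Take the family (11) on the binary tree with one extra edge at the root. For a given $\alpha$, the set $\{\tau:\Phi_\alpha(f_0)\ge0\}$ is analytic and contains only trees without infinite branches. So it omits some such tree $\tau$. Retain the constraints (11) only for those $s$ whose code lies in $\tau$, together with the bounds on the corresponding $\xi_{s10}$. The value is still $0$, and $\Phi_\alpha(f_0)$ is still negative. The remaining program lives on a tree whose rays all end in zeros, and this tree satisfies (a) by the Corollary.

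Second, all $n$ reciprocal terms in (3) can be needed. Following the example in [1], define the convex function

$$\varphi(y,z)=\begin{cases}0,&z>0,\\ \max(y,0),&z=0,\\ +\infty,&z<0,\end{cases}$$

and consider, with $K=[0,1]^n$,

$$\text{(12)}\qquad\begin{aligned}&\inf\ \varphi(1,x_n)\\ &\text{subject to } x_1\le1/k,\quad\varphi(x_{i+1}-1/k,\ x_i)\le0\qquad(1\le i<n,\ k\ge1).\end{aligned}$$

Only the origin is feasible, so $v(P)=1$.

Let $M_i=\{x_1=\dots=x_i=0\}$ and $M_0=R^n$. For a given affine function, there is at most one $i$ such that it vanishes identically on $M_i$ but not on $M_{i-1}$. If $r<n$, we can therefore choose $i\in\{1,\dots,n\}$ such that every $a_j$ vanishing on $M_i$ also vanishes on $M_{i-1}$. Pick $z\in K\cap M_i$, with $z_{i+1},\dots,z_n>0$, at which none of the other $a_j$ vanishes.

Let $e_i$ be the $i$-th unit vector. Then $W(z+\varepsilon e_i)$ stays bounded as $\varepsilon\to0^+$. These points have objective value $0$, and for small $\varepsilon$ they satisfy any prescribed finite set of constraints of (12). So the left side of (2) equals $0$ for every $W$ of the form (3) with $r<n$.
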